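# One-Sided Uniform Convergence Suffices: The expected risk of minimum norm interpolation with dependent, heavy-tailed features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum norm interpolating linear predictor through the denoised surrogate of Negrea et al. (2020), who bounded its expected risk for Gaussian features. We show that a single one-sided uniform bound controls both the surrogate and the cost of fitting the noise, and that this bound requires only anti-concentration. For linear targets, we obtain matching upper and lower bounds on the expected excess risk when the features satisfy a small-ball condition in a bounded number of dimensions and have $2+\epsilon$ moments. The coordinates may be dependent, and the norm need not concentrate. Under a small-ball condition in logarithmically many dimensions, two moments suffice to determine the order of the variance and to characterize benign overfitting. Our hypothesis on the spectrum is necessary for the variance to be bounded. We also treat nonlinear targets and discrete features.

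## 1 Introduction

A predictor can fit noisy data exactly and still have nearly optimal risk. It is natural to ask which properties of the data are responsible, and whether uniform convergence can account for the phenomenon (Nagarajan and Kolter, 2019).

For the minimum norm interpolator $\hat\beta$ in linear regression, Bartlett et al. (2020) identified the relevant effective ranks of the feature covariance $\Sigma$. Negrea et al. (2020) recast part of their analysis as two-sided uniform convergence for a surrogate, the interpolator of the noiseless labels. For Gaussian features and a linear model with coefficients $\beta$, their Theorem 5.4 reads

$$
\mathbb E L_{\mathcal D}(\hat\beta)-\sigma^2\le C\left[\frac{\sigma^2}{\sqrt n}+\|\beta\|^2\|\Sigma\|\max\Big(\sqrt{\tfrac{r_0}{n}},\tfrac{r_0}{n}\Big)+\sigma^2\Big(\frac{k^*}{n}+\frac{n}{R_{k^*}}\Big)\right],\tag{1}
$$

in notation recalled in Section 2.

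The correct Gaussian rate has since been found. Tsigler and Bartlett (2023) sharpened the bias term for sub-Gaussian features with a well-conditioned tail Gram matrix. Lecué and Shang (2022) proved a matching Gaussian lower bound for each fixed $\beta$. Cheng and Montanari (2024) obtained leading constants under independent sub-Gaussian coordinates or convex concentration.

Outside these settings, the results we know are mainly high probability upper bounds. Lecué and Shang (2022) allow independent symmetric coordinates with $\log n$ moments. Adamczak et al. (2026) allow independent coordinates with $4+\epsilon$ moments, or log-concave features. Like Barzilai and Shamir (2026), they also treat other norms. Barzilai and Shamir (2024) and Gavrilopoulos et al. (2024) allow dependent kernel features, under assumptions that control their norms. Closest to our hypotheses is Shang (2021), who proposed replacing concentration by a small-ball assumption and derived a sufficient condition for benign overfitting.

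Here we show that anti-concentration yields the Gaussian rate, in expectation and from both sides. Section 3 proves a one-sided uniform bound whose constant has light tails even when the features have only two moments. Section 4 expresses the fitted noise through errors of leave-one-out surrogates, so that the same bound applies to it. Section 5 contains the main results, and Section 6 treats features with atoms. Our bounds hold up to constant factors, and we do not identify leading constants.

### 1.1 Contributions

1. Determining the order of the expected excess risk, for every linear target, for anti-concentrated features with dependent coordinates and $2+\epsilon$ moments (Theorem 5.6). This covers all centered log-concave laws and all multivariate Student laws with finite variance. The theorem also gives upper and lower bounds for nonlinear targets.

2. Strengthening (1) for a class of features with only two moments, and giving a necessary and sufficient condition for benign overfitting in that class (Theorem 5.6 and Corollary 5.8).

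3. Proving that our spectral hypothesis is necessary for bounded variance (Theorem 5.7). Whether the expected variance vanishes, and whether it stays bounded, therefore depend on the spectrum alone.

4. Establishing the Gaussian upper bound, in probability, for i.i.d. coordinates from any fixed centered law of finite variance (Corollary 6.2).

## 2 Preliminaries

Let $(x,y),(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. with law $\mathcal D$ on $\mathbb R^d\times\mathbb R$ and finite second moments. The first $n<d$ indexed pairs form the training sample $S$. We assume that $\Sigma=\mathbb E xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, work in its eigenbasis, and put $z=\Sigma^{-1/2}x$. Let $f(x)=\mathbb E[y\mid x]$, which need not be linear, and assume $\operatorname{Var}(y\mid x)=\sigma^2$.

We identify $w\in\mathbb R^d$ with the function $\langle\cdot,w\rangle$ and write $\|w\|_A^2=w^\top Aw$. Thus $\|w\|_{L_2}=\|w\|_\Sigma$. With $L_{\mathcal D}$ and $L_S$ the risk and empirical risk under squared loss, the excess risk is

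$$\mathcal E(w)=L_{\mathcal D}(w)-\sigma^2=\|f-w\|_{L_2}^2 .$$

Let $X$ have rows $x_1^\top,\dots,x_n^\top$, let $Y=(y_i)_{i\le n}$, and write $g(X)=(g(x_i))_{i\le n}$. The *minimum norm interpolator* and its *denoised surrogate* are

$$\hat\beta=X^+Y,\qquad \hat\beta_0=X^+f(X).$$

For a fixed $b>1$, the effective ranks of Bartlett et al. (2020) are given by

$$\tau_k=\sum_{i>k}\lambda_i,\qquad r_k=\frac{\tau_k}{\lambda_{k+1}},\qquad R_k=\frac{\tau_k^2}{\sum_{i>k}\lambda_i^2},\qquad k^*=\min\{k\ge 0:r_k\ge bn\},$$

with $\min\emptyset=\infty$. A sequence of covariances is *benign* if $r_0/n$, $k^*/n$ and $n/R_{k^*}$ all tend to zero.

We state our results in terms of $\tau=\tau_n$, $\kappa=\tau/n$, and

$$
v=\frac1n\sum_{i=1}^d\min\Big(1,\frac{\lambda_i^2}{\kappa^2}\Big),\qquad
B_q(f)=\inf_{\gamma\in\mathbb R^d}\Big\{\|f-\gamma\|_{L_q}^2+\kappa^2\|\gamma\|_{\Sigma^{-1}}^2\Big\}.
$$

For a linear target $f=\beta$, coordinatewise minimization gives

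$$B_2(\beta)=\sum_i\lambda_i\beta_i^2\,\frac{\kappa^2}{\lambda_i^2+\kappa^2}.$$

Our hypotheses involve parameters $L\ge1$, $q\in(2,4]$ and $\eta\in(0,1/2]$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on these parameters.

## 3 One-Sided Uniform Convergence

For a finite set $I$ of sample indices, let $\Lambda(I)$ be the smallest number, at least $1$, such that

$$
\|w\|_\Sigma^2\le\Lambda(I)\Big(\frac1n\sum_{i\in I}\langle x_i,w\rangle^2+\kappa\|w\|^2\Big)\quad\text{for all }w\in\mathbb R^d.\tag{2}
$$

One-sided bounds of this kind were applied to interpolators by Koehler et al. (2021) and Chinot et al. (2022). To bound an expected risk, we need moments of $\Lambda(I)$ that do not depend on $d$ or on $\lambda_1/\kappa$.

**Definition 3.1.** The design satisfies the *small-ball condition* $\mathrm{SB}(j)$ if

$$\mathbb P\big(\|Pz\|\le t\sqrt j\big)\le(Lt)^j$$

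for all $t>0$ and all orthogonal projections $P$ of rank $j$. It satisfies the *weak small-ball condition* if $\mathbb E|\langle z,u\rangle|\ge1/L$ for all unit vectors $u$.

These are standard conditions; see Koltchinskii and Mendelson (2015), Mendelson and Paouris (2019) and Mourtada (2022). Neither requires a moment beyond the second.

**Lemma 3.2 (A uniform lower bound from a Laplace transform).** *Let $\phi(s)=\sup_{\|w\|_\Sigma\ge s}\mathbb E e^{-\langle x,w\rangle^2/2}$. For $a,\mu>0$, let $\mathcal B$ be the event that*

$$\sum_{i\le N}\langle x_i,w\rangle^2+\mu\|w\|^2\le a\|w\|_\Sigma^2\quad\text{for some }w\ne0 .$$

*Then, for all $s>0$ and $0\le k<d$,*

$$\mathbb P(\mathcal B)^3\le2\,e^{4as^2}\,\phi(s)^{2N}\,(1+N/a)^k\,e^{N\tau_k/\mu}.$$

The proof averages over a Gaussian $w$. It is related in spirit to the PAC-Bayesian arguments of Oliveira (2016) and Mourtada (2022). Part (i) of the next result is a regularized, dimension-free analogue of Mourtada's bound on the smallest eigenvalue of a sample covariance matrix.

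**Proposition 3.3 (Tails of the uniform constant).** *Let $k\le n$ satisfy $\tau_k\le\tau/\eta$, and let $|I|\le2n$.*

*(i) Under $\mathrm{SB}(1)$, if $|I|\ge k+\eta n$, then $\mathbb P(\Lambda(I)>t)\le(C/t)^{\eta n/3}$ for all $t\ge1$.*

*(ii) There is $c_0=c_0(L)\in(0,1/2]$ such that, under the weak small-ball condition, if $k\le c_0n$ and $|I|\ge n/2$, then $\mathbb P(\Lambda(I)>C)\le2e^{-cn}$.*

Both results are proved in Appendix A.

## 4 Decompositions of the Risk using Leave-One-Out Surrogates

Let $\Pi(I)$ be the orthogonal projection onto $\{x_i:i\in I\}^\perp$, and let $M(I)=\Sigma^{1/2}\Pi(I)\Sigma^{1/2}$. When $I=[n]\setminus\{i\}$, we write $\Pi_i$, $M_i$ and $\Lambda_i$. Put

$$D_i=\|\Pi_ix_i\|^2=z_i^\top M_iz_i,\qquad Q_i=\|\Pi_ix_i\|_\Sigma^2=z_i^\top M_i^2z_i,\qquad D_{\min}=\min_iD_i .$$

**Lemma 4.1 (Surrogate decomposition).** *With $V=\|\Sigma^{1/2}X^+\|_F^2$,*

$$\mathbb E[\mathcal E(\hat\beta)\mid X]=\mathcal E(\hat\beta_0)+\sigma^2V.$$

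*For a function $g$, let $h=X^+g(X)$, let $h_i$ be the same vector computed without the $i$th point, and let $\omega_i=g(x_i)-\langle x_i,h_i\rangle$. If $D_{\min}>0$, then $X^+e_i=\Pi_ix_i/D_i$, so that $V=\sum_iQ_i/D_i^2$, and*

$$
h=h_i+\frac{\omega_i\Pi_ix_i}{D_i}=\sum_j\frac{\omega_jx_j}{D_j},\qquad
\|h_i\|^2\le\|h\|^2=\sum_j\frac{g(x_j)\omega_j}{D_j}.\tag{3}
$$

These identities are classical. The formula for $V$ is a weighted form of the negative second moment identity (Tao and Vu, 2010).

The vector $\Pi(I)\gamma$ is the error of the surrogate trained on $I$ with linear target $\gamma$. So the noise in label $i$ is fitted along the error of a leave-one-out surrogate with target $x_i$. Inequality (2) controls these errors for all targets simultaneously.

**Lemma 4.2 (Uniform control of surrogate errors).** *For every $I$, every $\gamma\in\mathbb R^d$ and every $k\le n$,*

$$\|\Pi(I)\gamma\|_\Sigma^2\le\Lambda(I)\kappa\|\Pi(I)\gamma\|^2\le\Lambda(I)^2\kappa^2\|\gamma\|^2_{\Sigma^{-1}},$$

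$$\operatorname{Tr}M(I)^2\le\Lambda(I)^2\kappa\tau v,\qquad\operatorname{Tr}M(I)\le\Lambda(I)\tau+\tau_k .$$

See Appendix A for the proofs.

## 5 Overparameterized Linear Regression with Regular Designs

### 5.1 Construction

Let $p=2q/(q-2)\ge4$, so that $1/p+1/q=1/2$.

**Definition 5.1.** The design is *$(L,q)$-regular* if one of the following holds.

- **Type (a):** $\mathrm{SB}(j)$ holds for all $j\le\lceil\log d\rceil$.
- **Type (b):** $\mathrm{SB}(j)$ holds for all $j\le\lceil4p\rceil$, and $\|\langle z,u\rangle\|_{L_q}\le L$ for all unit $u$.

A ball of radius $t\sqrt j$ in $\mathbb R^j$ has volume at most $(\sqrt{2\pi e}\,t)^j$. Hence $\mathrm{SB}(j)$ follows from a bound on the densities of the $j$-dimensional marginals. This gives the following examples.

- Independent coordinates with densities bounded by $K$ are of type (a). Their $j$-dimensional marginals have densities at most $(CK)^j$, with $C$ absolute (Rudelson and Vershynin, 2015, Theorem 1.1).
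- The vector $\sqrt{1-\epsilon^2}\,z_0+\epsilon G$ is of type (a) with $L=\sqrt e/\epsilon$. Here $z_0$ is an arbitrary isotropic vector and $G$ is an independent standard Gaussian.
- Centered log-concave designs are of type (b) with $q=4$. Their standardized marginals have bounded fourth moments, and densities bounded in terms of $j$ alone (Lovász and Vempala, 2007).
- Multivariate Student designs with $\nu>q$ degrees of freedom are of type (b). Indeed $z=\xi G$, where the scalar $\xi$ has a finite $q$th moment and all negative moments.

**Definition 5.2.** The covariance is *$\eta$-spread* if $\tau_{\lfloor(1-\eta)n\rfloor}\le\tau/\eta$.

**Lemma 5.3 (Relationship with effective ranks).** *Let $n\ge2$.*

*(i) If $v\le t\le1$, then $\tau_{\lfloor tn\rfloor}\le2\tau$. In particular, $v\le1/2$ implies that $\Sigma$ is $\frac12$-spread.*

*(ii) Always $v\ge r_n^{-2}$. If $\Sigma$ is $\eta$-spread, then $r_n\ge\eta^2n$.*

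*(iii) If $k^*\le n/2$, then $\tau_{k^*}\le\tau b/(b-1)$, the covariance is $\min(\frac12,1-\frac1b)$-spread, and $v\asymp k^*/n+n/R_{k^*}$. If $k^*>n/2$, then $v\gtrsim1$. The implied constants depend only on $b$.*

All results of this section are proved in Appendix B.

### 5.2 Failure of two-sided arguments for this problem

Negrea et al. (2020) prove (1) by showing that the class $\mathcal H=\{X_0^+X_0\beta:X_0\in\mathbb R^{n\times d}\}$ is *structural Glivenko–Cantelli*, meaning that $\mathbb E\sup_{\mathcal H}|L_{\mathcal D}-L_S|\to0$. This can fail for regular designs. Moreover, light upper tails cannot replace the small-ball condition in dimensions above one.

**Proposition 5.4 (Two obstructions).**

*(i) For any benign sequence with $\lambda_1=1$, and $\beta=e_1$, there are designs of type (a), with $L$ fixed, for which $\mathcal H$ is not structural Glivenko–Cantelli.*

*(ii) There is a sub-Gaussian isotropic $z$ satisfying $\mathrm{SB}(1)$, with absolute constants, such that $\mathbb EV=\infty$ for every $\Sigma$.*

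### 5.3 Bounding the risk via the surrogate

The higher-dimensional small-ball condition is used only through the following lemma.

**Lemma 5.5 (Distance to a subspace).** *Suppose $\mathrm{SB}(j)$ holds for some $j$ with $4\le j\le r_n$. For every subspace $W$ of dimension at most $n$,*

$$\big\|\tau/\operatorname{dist}(x,W)^2\big\|_{L_{j/4}}\le2L^2 .$$

Together with Sections 3 and 4, it yields our main result.

**Theorem 5.6 (Two-sided expected risk bound).** *Suppose the design is $(L,q)$-regular, $\Sigma$ is $\eta$-spread, and $n\ge n_0$. Then*

$$c\,v\le\mathbb EV\le C\,v,\qquad c\,B_2(f)\le\mathbb E\,\mathcal E(\hat\beta_0)\le C\,B_q(f),$$

*and consequently*

$$c\big(B_2(f)+\sigma^2v\big)\le\mathbb EL_{\mathcal D}(\hat\beta)-\sigma^2\le C\big(B_q(f)+\sigma^2v\big).$$

*If $f=\beta$ is linear, then $B_q(f)$ may be replaced by $\sum_i\beta_i^2\min(\kappa,\kappa^2/\lambda_i)$. If in addition the design is of type (b), then*

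$$
\mathbb EL_{\mathcal D}(\hat\beta)-\sigma^2\asymp\sum_i\lambda_i\beta_i^2\frac{\kappa^2}{\lambda_i^2+\kappa^2}+\frac{\sigma^2}{n}\sum_i\min\Big(1,\frac{\lambda_i^2}{\kappa^2}\Big).\tag{4}
$$

The spectral hypothesis excludes only problems whose expected variance is large.

**Theorem 5.7 (A spread spectrum is necessary).** *Assume $\mathrm{SB}(1)$. For every $A\geq 1$ there are $\eta$ and $n_0$, depending only on $A$ and $L$, such that $n\ge n_0$ and $\mathbb EV\le A$ imply that $\Sigma$ is $\eta$-spread.*

**Corollary 5.8 (Characterization of benign overfitting).** *Consider a sequence of $(L,q)$-regular problems indexed by $n$, with $L$, $q$ and $\sigma>0$ fixed.*

*(i) $\limsup\mathbb EV<\infty$ if and only if, for some $\eta$, the covariance is $\eta$-spread for all large $n$.*

*(ii) $\mathbb EV\to0$ if and only if $k^*/n+n/R_{k^*}\to0$.*

*(iii) Suppose the targets are linear, and either $\|\beta\|^2\|\Sigma\|$ is bounded or the designs are of type (b). Then*

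$$\mathbb EL_{\mathcal D}(\hat\beta)\to\sigma^2\quad\Longleftrightarrow\quad B_2(\beta)+\frac{k^*}{n}+\frac n{R_{k^*}}\to0 .$$

### 5.4 Interpreting the bound

When $k^*\le n/2$, Theorem 5.6 and Lemma 5.3 give, for every regular design and linear target,

$$\mathbb EL_{\mathcal D}(\hat\beta)-\sigma^2\le C\Big[\kappa\|\beta\|^2+\sigma^2\Big(\frac{k^*}n+\frac n{R_{k^*}}\Big)\Big],$$

where $C$ depends on $L,q,b$. Since $\kappa\le\|\Sigma\|r_0/n$, this implies (1), without its terms $\sigma^2/\sqrt n$ and $\sqrt{r_0/n}$. For type (a) it uses only second moments of the features and the noise. For type (b), the order (4) is the Gaussian one for each individual $\beta$.

**Remark 5.9 (The restriction on $k^*$).** Bartlett et al. (2020) require $k^*$ to be at most a fraction of $n$, and (1) should be read with this restriction. To see why, take $\beta=0$, with $n$ eigenvalues equal to $1$ and $\lceil bn\rceil$ equal to $n^{-2}$. Then $k^*=n$ for large $n$, and the right side of (1) is bounded. However, $\mathbb EV\to\infty$ by Theorem 5.7. ◁

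**Remark 5.10 (Tempered overfitting).** Mallinar et al. (2022) distinguish benign, tempered and catastrophic overfitting. Zhou et al. (2024) characterize these regimes for a risk formula based on a Gaussian ansatz. Corollary 5.8 gives criteria for the actual expected variance of every regular design. For example, if $\lambda_i=i^{-\alpha}$ with $\alpha>1$ fixed and $d\ge2n$, then $\tau_{\lfloor n/2\rfloor}\asymp\tau\asymp n\lambda_n$, and so $\mathbb EV\asymp1$. ◁

For nonlinear targets, and for type (a), our upper and lower bounds on the expected bias measure the residual $f-\gamma$ in different norms and need not match. The next section gives an upper bound in probability with $B_2(f)$ itself.

## 6 Designs with Atoms

If the features have atoms, interpolation may be impossible with positive probability. The risk can still be bounded in terms of the observable quantity $D_{\min}$.

**Theorem 6.1 (Risk bound under the weak small-ball condition).** *Suppose that the weak small-ball condition holds and $\tau_{\lfloor c_0n\rfloor}\le\tau/\eta$, or that $\mathrm{SB}(1)$ holds and $\Sigma$ is $\eta$-spread. For $n\ge n_0$ and $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cn}$,*

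$$\mathcal E(\hat\beta)\le\frac C{\delta^2}\Big(1+\frac\tau{D_{\min}}\Big)^2\big(B_2(f)+\sigma^2v\big).$$

*The right side is read as $+\infty$ when $D_{\min}=0$.*

For type (a) designs with $\eta$-spread covariance, $\tau/D_{\min}\le C$ with probability at least $1-n^{-2}$, by (7) below. A similar bound holds for independent coordinates without densities.

**Corollary 6.2 (Independent coordinates of finite variance).** *Suppose that, in some orthonormal basis, $z$ has independent centered coordinates whose first absolute moments are at least $1/L$. Let $c_0=c_0(3L)$, and suppose $\tau_{\lfloor c_0n\rfloor}\le\tau/\eta$. For $n\ge n_0$ and $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cn}$,*

$$\mathcal E(\hat\beta)\le C\delta^{-2}\big(B_2(f)+\sigma^2v\big).$$

By Lemma 5.3, the spectral hypothesis holds whenever $k^*\le c_0n$, with $\eta$ depending on $b$. The distributional hypothesis holds for i.i.d. coordinates from any fixed centered law of variance one. The dependence on $\delta$ is polynomial, which is weaker than what is known for sub-Gaussian data. Both results are proved in Appendix C.

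## Appendix A. Proofs for Uniform Convergence and the Decomposition

**Proof of Lemma 3.2.** Let $\Gamma=(a\Sigma+\mu I)^{-1}$, let $X_N$ have rows $x_1^\top,\dots,x_N^\top$, and put

$$U=X_N\Gamma^{1/2},\qquad\Delta=\det(I+UU^\top).$$

Let $w\sim N(0,\Gamma)$ be independent of the data. Conditionally on $X_N$, let $\tilde w\sim N(0,J^{-1})$, where $J=X_N^\top X_N+a\Sigma+\mu I$. Comparing the two densities gives

$$\mathbb E_w\big[\mathbf 1_{\|w\|_\Sigma\ge s}\,e^{-\|X_Nw\|^2/2}\big]=\Delta^{-1/2}\,\mathbb P(\|\tilde w\|_\Sigma\ge s\mid X_N).$$

By Fubini's theorem and independence of the rows, the left side has expectation at most $\phi(s)^N$.

On $\mathcal B$, some $w_0\ne0$ satisfies $w_0^\top Jw_0\le2a\|w_0\|_\Sigma^2$. The covariance of $\Sigma^{1/2}\tilde w$ then has an eigenvalue at least $1/(2a)$. A standard normal $G$ satisfies $\mathbb P(|G|\ge u)\ge e^{-u^2}/\sqrt2$, as follows from integrating the density and using $(u+t)^2/2\le u^2+t^2$. Taking $u=s\sqrt{2a}$, we obtain

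$$\mathbb E[\mathbf 1_{\mathcal B}\Delta^{-1/2}]\le\sqrt2\,e^{2as^2}\phi(s)^N .$$

By the Cauchy–Binet formula, $\Delta$ is the sum of the squares of all square minors of $U$, including the empty one. The rows of $U$ are independent with second moment matrix $\operatorname{diag}(\alpha_l)$, where $\alpha_l=\lambda_l/(a\lambda_l+\mu)$. Expanding the determinant shows that a $j\times j$ minor with column set $T$ has expected square $j!\prod_{l\in T}\alpha_l$. Since $\binom Njj!\le N^j$,

$$\mathbb E\Delta\le\prod_l(1+N\alpha_l)\le(1+N/a)^ke^{N\tau_k/\mu}.$$

Finally, Hölder's inequality gives $\mathbb P(\mathcal B)^3\le(\mathbb E[\mathbf 1_{\mathcal B}\Delta^{-1/2}])^2\,\mathbb E\Delta$. ∎

**Proof of Proposition 3.3.** Write $N=|I|$.

(i) Under $\mathrm{SB}(1)$, integration by parts gives

$$\phi(s)\le\int_0^\infty Lu\cdot s^2u\,e^{-s^2u^2/2}\,du\le2L/s.$$

Apply Lemma 3.2 with $a=n/t$, $\mu=\tau$ and $s^2=t$:

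$$\mathbb P(\Lambda(I)>t)^3\le2e^{4n}(4L^2/t)^N(3t)^ke^{2n/\eta}\le C^nt^{-\eta n}.$$

(ii) The Paley–Zygmund inequality gives $\mathbb P(|\langle z,u\rangle|\ge1/(2L))\ge1/(4L^2)$ for unit $u$. Hence

$$\phi(4L)\le1-\frac{1-e^{-2}}{4L^2}\le e^{-\zeta},\qquad\zeta=\frac1{5L^2}.$$

Put $t=512L^2/\zeta$ and $c_0=\zeta/(8\log(1+2t))$. Apply Lemma 3.2 with $s=4L$, $a=n/t$ and $\mu=4\tau/(\eta\zeta)$. Each of $4as^2$, $k\log(1+N/a)$ and $N\tau_k/\mu$ is at most $\zeta N/4$, so $\mathbb P(\mathcal B)^3\le2e^{-\zeta N}$. Outside $\mathcal B$ we have $\Lambda(I)\le4t/(\eta\zeta)$. ∎

**Proof of Lemma 4.1.** Given $X$, the vector $Y-f(X)$ is centered with covariance $\sigma^2I$. This proves the first identity.

If $D_{\min}>0$, the rows of $X$ are linearly independent. The vector $\Pi_ix_i/D_i$ lies in their span and is mapped by $X$ to $e_i$, so it equals $X^+e_i$. The vector $h-h_i$ lies in the same span and is mapped to $\omega_ie_i$. This gives the first expression for $h$, which is an orthogonal decomposition. It also shows that the coefficient of $x_i$ in $h$ is $\omega_i/D_i$, which gives the second expression. Taking the inner product of the second expression with $h$ completes (3). ∎

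**Proof of Lemma 4.2.** We drop $I$ from the notation. The first inequality is (2) with $w=\Pi\gamma$. The second follows from

$$\|\Pi\gamma\|^2=\langle\Pi\gamma,\gamma\rangle\le\|\Pi\gamma\|_\Sigma\|\gamma\|_{\Sigma^{-1}}\le\sqrt{\Lambda\kappa}\,\|\Pi\gamma\|\,\|\gamma\|_{\Sigma^{-1}}.$$

Next, $\|M\|=\|\Pi\Sigma\Pi\|\le\Lambda\kappa$ and $0\preceq M\preceq\Sigma$. The $j$th largest eigenvalue of $M$ is therefore at most $\min(\Lambda\kappa,\lambda_j)$. Summing these bounds and their squares, and using $n\kappa=\tau$, gives the trace inequalities. ∎

## Appendix B. Proofs for Regular Designs

**Proof of Lemma 5.3.** (i) At most $\lfloor tn\rfloor$ eigenvalues are at least $\kappa$. Hence $\tau_{\lfloor tn\rfloor}\le n\kappa+\tau$.

(ii) The first $n$ terms of $v$ give $v\ge\min(1,n/r_n)^2\ge r_n^{-2}$. If $\Sigma$ is $\eta$-spread, then $\eta n\lambda_{n+1}\le\tau_{\lfloor(1-\eta)n\rfloor}\le\tau/\eta$.

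(iii) For $i\le\min(k^*,n)$ we have $\lambda_i>\tau_{i-1}/(bn)\ge\kappa/b$. This settles the case $k^*>n/2$. If $k^*\le n/2$, then

$$\tau_{k^*}\ge\tau\ge\tau_{k^*}-n\lambda_{k^*+1}\ge(1-1/b)\tau_{k^*},$$

which gives the first two claims. It also gives $\lambda_i\le\kappa/(b-1)$ for $i>k^*$. The summands of $v$ are thus comparable to $1$ for $i\le k^*$, and to $n^2\lambda_i^2/\tau_{k^*}^2$ for $i>k^*$. ∎

**Proof of Proposition 5.4.** (i) Take Gaussian noise and independent coordinates, all standard normal except the first. Let the first be $(\xi+G)/\sqrt2$, where $G$ is standard normal and, independently, $\xi=\pm n$ with probability $1/(2n^2)$ each and $\xi=0$ otherwise. The coordinate densities are uniformly bounded, so the design is of type (a).

We have $0\in\mathcal H$ and $L_{\mathcal D}(0)=\sigma^2+1$. With probability at least $1-1/n$, all $n$ copies of $\xi$ vanish. Therefore $L_S(0)\to\sigma^2+1/2$ in probability.

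(ii) Let $z=\xi G$, where $G$ is a standard Gaussian vector and the independent scalar $\xi$ has density $t$ on $[0,\sqrt2]$. Then $z$ is isotropic and sub-Gaussian, and $\mathrm{SB}(1)$ holds because $\mathbb E\xi^{-1}<\infty$. The ratio $Q_i/D_i^2$ is $\xi_i^{-2}$ times a positive function of $G_1,\dots,G_n$, and $\mathbb E\xi^{-2}=\infty$. ∎

**Proof of Lemma 5.5.** We have $\operatorname{dist}(x,W)^2=z^\top(\Sigma-\Sigma^{1/2}P_W\Sigma^{1/2})z$. By interlacing, the $i$th largest eigenvalue of this positive semidefinite matrix is at least $\lambda_{n+i}$. Lowering its eigenvalues produces $A_W\succeq0$ with

$$\operatorname{dist}(x,W)^2\ge z^\top A_Wz,\qquad\operatorname{Tr}A_W=\tau,\qquad\|A_W\|=\lambda_{n+1}.\tag{5}$$

The eigenvalues of $A_W/\tau$ lie in $[0,1/j]$ and sum to one. The extreme points of the set of such vectors have $j$ entries equal to $1/j$. So $A_W/\tau$ is a convex combination of matrices $P/j$, with $P$ an orthogonal projection of rank $j$. By Jensen's inequality and $\mathrm{SB}(j)$,

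$$\mathbb E(z^\top A_Wz/\tau)^{-j/4}\le\sup_P\mathbb E(\|Pz\|/\sqrt j)^{-j/2}\le L^{j/2}\Big(1+\int_1^\infty s^{-2}ds\Big)=2L^{j/2}.$$

Raising this to the power $4/j\le 1$ finishes the proof. ∎

**Proof of Theorem 5.6.** Put $\Lambda=\max_i\Lambda_i$, $T_i=\tau/D_i$ and $K=2L^2$. Let $\mathbb E_i$ denote expectation over $x_i$ with the other points fixed.

Proposition 3.3(i), with $k=\lfloor(1-\eta)n\rfloor$ and $\eta/2$ in place of $\eta$, applies whenever $(1-\eta/2)n\le|I|\le n$. A union bound and integration of the tail give a constant $\Lambda_0$ such that, for $n\ge n_0$ and $(1-\eta/2)n\le m\le n$,

$$\|\Lambda\mathbf 1_{\Lambda>\Lambda_0}\|_{L_p}\le Ce^{-cn},\qquad\mathbb E\Lambda^2\le C,\qquad\mathbb E\Lambda([m])\le C.\tag{6}$$

Take $j=\lceil\log r_n\rceil\le\lceil\log d\rceil$ for type (a), and $j=\lceil4p\rceil$ for type (b). Put $p_*=j/4$. Since $r_n\ge\eta^2n$, for large $n$ we have $j\le r_n$ and $p_*\ge p$. For type (a) we also have $p_*\ge(\log n)/8$. Lemma 5.5 and Markov's inequality give

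$$\mathbb E_iT_i^{p_*}\le K^{p_*},\qquad\text{and, for type (a),}\qquad\mathbb P(T_i>e^{24}K)\le n^{-3}.\tag{7}$$

In particular, $D_{\min}>0$ almost surely. The bounds (7) also hold for a sample of $n+1$ points, because Lemma 5.5 allows $\dim W=n$.

*Step 1: upper bound on the variance.* By Lemma 4.1, $\mathbb EV=\mathbb E[Q_1T_1^2]/(\kappa\tau)$. By Lemma 4.2,

$$Q_1\le\Lambda_1\kappa D_1,\qquad\mathbb E_1Q_1=\operatorname{Tr}M_1^2\le\Lambda_1^2\kappa\tau v.$$

For type (b), diagonalizing $M_1^2$ and using the triangle inequality gives $(\mathbb E_1Q_1^{q/2})^{2/q}\le L^2\operatorname{Tr}M_1^2$. As $2/q+2/p=1$, Hölder's inequality yields

$$\mathbb E_1[Q_1T_1^2]\le L^2K^2\Lambda_1^2\kappa\tau v.$$

For type (a), let $\theta=(p_*-1)/(p_*+1)$, so that $\theta+(1+\theta)/p_*=1$. We have

$$Q_1T_1^2\le(\Lambda_1\kappa\tau)^{1-\theta}Q_1^\theta T_1^{1+\theta},$$

and Hölder's inequality yields $\mathbb E_1[Q_1T_1^2]\le K^2\Lambda_1^2\kappa\tau v^\theta$. By Lemma 5.3(ii), $v^{\theta-1}\le r_n^{4/(p_*+1)}\le e^{16}$.

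In both cases (6) gives $\mathbb EV\le Cv$.

*Step 2: upper bound on the bias.* Let $\Pi=\Pi([n])$, and note that $\Lambda([n])\le\Lambda$. Fix $\gamma$ such that $g=f-\gamma\in L_q$, and let $h,h_i,\omega_i$ be as in Lemma 4.1. Since $f-\hat\beta_0=g+\Pi\gamma-h$, Lemma 4.2 gives

$$\mathcal E(\hat\beta_0)^{1/2}\le\|g\|_{L_2}+\Lambda\kappa\|\gamma\|_{\Sigma^{-1}}+\|h\|_\Sigma.\tag{8}$$

Define

$$H^2=\|g\|_{L_2}^2+\frac1n\sum_ig(x_i)^2+\kappa\|h\|^2,\qquad\rho_i^2=\mathbb E_i\omega_i^2=\|g-h_i\|_{L_2}^2 .$$

Applying (2) to $h$ and to $h_i$, and using (3), we obtain

$$\|h\|_\Sigma^2\le\Lambda H^2,\qquad\rho_i^2\le2\Lambda_iH^2,\qquad\kappa\|h\|^2=\frac1n\sum_ig(x_i)\,\omega_i\,T_i.\tag{9}$$

We first dispose of the event $\Lambda>\Lambda_0$. Since $\|X^+e_i\|^2=1/D_i$, the Cauchy–Schwarz inequality gives the crude bound $\kappa\|h\|^2\le\sum_ig(x_i)^2T_i$. Let $p'$ be conjugate to $p$, so that $1/p'=2/q+1/p$. By Hölder's inequality and (7), $\|H^2\|_{L_{p'}}\le Cn\|g\|_{L_q}^2$. Thus $\mathbb EH^2<\infty$, and (6) gives

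$$\mathbb E[\Lambda H^2\mathbf 1_{\Lambda>\Lambda_0}]\le Cne^{-cn}\|g\|_{L_q}^2\le C\|g\|_{L_q}^2.\tag{10}$$

For the complementary event, we use that $\Lambda_i$ does not depend on $x_i$:

$$
\begin{aligned}
\mathbb E[\kappa\|h\|^2\mathbf 1_{\Lambda\le\Lambda_0}]
&\le\frac1n\sum_i\|g(x_i)T_i\|_{L_2}\big(\mathbb E[\rho_i^2\mathbf 1_{\Lambda_i\le\Lambda_0}]\big)^{1/2}\\
&\le K\|g\|_{L_q}\,(2\Lambda_0\,\mathbb EH^2)^{1/2}.
\end{aligned}
$$

Therefore $\mathbb EH^2\le C\|g\|_{L_q}^2+C\|g\|_{L_q}(\mathbb EH^2)^{1/2}$, which implies $\mathbb EH^2\le C\|g\|_{L_q}^2$. By (9) and (10), $\mathbb E\|h\|_\Sigma^2\le C\|g\|_{L_q}^2$. Inserting this in (8) and taking the infimum over $\gamma$ gives $\mathbb E\,\mathcal E(\hat\beta_0)\le CB_q(f)$.

If $f=\beta$ is linear, then $\mathcal E(\hat\beta_0)=\|\Pi\beta\|_\Sigma^2$. Split $\beta$ according to whether $\lambda_i\ge\kappa$, and apply Lemma 4.2 to each part. This gives

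$$\mathcal E(\hat\beta_0)\le2\Lambda^2\sum_i\beta_i^2\min(\kappa,\kappa^2/\lambda_i),$$

and (6) bounds the expectation.

*Step 3: lower bound on the variance.* We follow the expected projection as points are added, as Chen et al. (2025) do for a different sampling scheme. Fix a coordinate $l$, write $\Pi^m=\Pi([m])$, and put $\pi_m=\mathbb E\,\Pi^m_{ll}$. This sequence is nonincreasing.

Condition $\mathrm{SB}(1)$ implies $\mathbb E|\langle x,w\rangle|\ge\|w\|_\Sigma/(2L)$. Also $\|\Pi^me_l\|_\Sigma\ge\sqrt{\lambda_l}\,\Pi^m_{ll}$. For $(1-\eta/2)n\le m<n$, the Cauchy–Schwarz inequality gives

$$
\pi_m-\pi_{m+1}=\mathbb E\frac{\langle\Pi^me_l,x_{m+1}\rangle^2}{\|\Pi^mx_{m+1}\|^2}\ge\frac{(\mathbb E|\langle\Pi^me_l,x_{m+1}\rangle|)^2}{\mathbb E\operatorname{Tr}M([m])}\ge\frac{c\lambda_l\pi_n^2}{\tau}.
$$

The last step uses $\mathbb E\operatorname{Tr}M([m])\le C\tau$, which follows from Lemma 4.2, (6) and the spread hypothesis. Summing over $m$ gives $1-\pi_n\ge c(\lambda_l/\kappa)\pi_n^2$, and hence $1-\pi_n\ge c\min(1,\lambda_l/\kappa)$.

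On the other hand, $1-\pi_n=\mathbb E\langle(X^+)^\top e_l,Xe_l\rangle$. So

$$(1-\pi_n)^2\le n\lambda_l\,\mathbb E\|(X^+)^\top e_l\|^2.$$

Since $V=\sum_l\lambda_l\|(X^+)^\top e_l\|^2$, summing over $l$ gives $\mathbb EV\ge cv$.

*Step 4: lower bound on the bias.* Let $B=\mathbb E\,\mathcal E(\hat\beta_0)$, which we may assume finite. We construct a vector $\gamma$ witnessing $B_2(f)\le CB$.

In this step, $h,h_i,\omega_i,D_i,T_i$ refer to the sample $x_1,\dots,x_{n+1}$ with $g=f$. The quantities $\Lambda,\tau,\kappa$ are unchanged. Then $h_{n+1}=\hat\beta_0$, and $\mathbb E\omega_i^2=B$ for every $i$. By (3) and Lemma 4.2,

$$\|h-\hat\beta_0\|_\Sigma\le|\omega_{n+1}|\,(\Lambda T_{n+1}/n)^{1/2}.$$

The Cauchy–Schwarz inequality, (6) and (7) now give $\mathbb E\|f-h\|_{L_2}\le C\sqrt B$. In particular, $h$ is integrable.

For type (a), let $\mathcal G=\{\max_iT_i\le e^{24}K\}$. For type (b), let $\mathcal G$ be the whole probability space. In both cases $\mathbb P(\mathcal G)\ge1/2$, and for every unit $u$,

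$$\|\langle z_i,u\rangle T_i\mathbf 1_{\mathcal G}\|_{L_2}\le C.$$

For type (b), this last bound is Hölder's inequality.

Let $\gamma=\mathbb E[h\mid\mathcal G]$. Jensen's inequality gives $\|f-\gamma\|_{L_2}\le C\sqrt B$. By the expansion $h=\sum_i\omega_ix_i/D_i$, for every unit $u$,

$$\kappa\,|\langle u,\Sigma^{-1/2}\gamma\rangle|\le\frac2n\sum_{i=1}^{n+1}\mathbb E\big[|\omega_i|\,|\langle z_i,u\rangle|\,T_i\mathbf 1_{\mathcal G}\big]\le C\sqrt B .$$

Thus $\kappa\|\gamma\|_{\Sigma^{-1}}\le C\sqrt B$, and $B_2(f)\le CB$.

The bounds on the risk follow from the four steps and Lemma 4.1. For type (b) and linear $f$ we have $B_q(f)\le L^2B_2(f)$, which gives (4). ∎

**Proof of Theorem 5.7.** Under $\mathrm{SB}(1)$, proper subspaces have probability zero, so $D_{\min}>0$ almost surely. Let $M=M([n-1])$, which is nonzero. The constants $A_1,A_2\ge 1$ below depend only on $A$ and $L$.

*Step 1: bounded variance forces $\operatorname{Tr}M^2$ to be small.* Given the first $n-1$ points, $Q_n/\operatorname{Tr}M^2$ is a convex combination of variables $\langle z_n,u\rangle^2$ with $u$ a unit vector. Concavity, $\mathrm{SB}(1)$ and Hölder's inequality give

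$$c(\operatorname{Tr}M^2)^{1/3}\le\mathbb E_nQ_n^{1/3}\le\big(\mathbb E_n[Q_n/D_n^2]\big)^{1/3}(\operatorname{Tr}M)^{2/3},$$

where $c$ depends only on $L$. Hence $A\ge\mathbb EV\ge c^3n\,\mathbb E[\operatorname{Tr}M^2/(\operatorname{Tr}M)^2]$. By Markov's inequality, with probability at least $0.9$,

$$\operatorname{Tr}M^2\le A_1(\operatorname{Tr}M)^2/n.\tag{11}$$

Let $\ell=\lfloor n/(4A_1)\rfloor$ and $M'=M([n-1+\ell])$. Then $0\preceq M-M'\preceq M$, and $M-M'$ has rank at most $\ell$. On the event (11),

$$\operatorname{Tr}(M-M')\le(\ell\operatorname{Tr}M^2)^{1/2}\le\tfrac12\operatorname{Tr}M,$$

so $\operatorname{Tr}M\le2\operatorname{Tr}M'$.

Lemma 4.2 with $k=n$ gives $\operatorname{Tr}M'\le(1+\Lambda([n-1+\ell]))\tau$. For large $n$, Proposition 3.3(i) applies to this index set with $k=n$ and parameter $1/(8A_1)$. We conclude that, with probability at least $0.8$,

$$\operatorname{Tr}M([n])^2\le\operatorname{Tr}M^2\le A_2n\kappa^2.\tag{12}$$

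*Step 2: a nearly square design is expensive to invert.* This step adapts the leverage argument of Mourtada (2022). Fix $\eta\le1/16$, and let $n$ be large in terms of $\eta$. Put $k=\lfloor(1-\eta)n\rfloor$ and $s=\eta^2n\ge1$, so that $n-k\le2\eta n$. Let $Z$ consist of the first $k$ columns of $X\Sigma^{-1/2}$, with rows $Z_i^\top$. Define

$$F=\operatorname{Tr}(Z^\top Z+sI)^{-1},\qquad t_i=Z_i^\top(Z^\top Z-Z_iZ_i^\top+sI)^{-1}Z_i .$$

By the Sherman–Morrison formula, $k-sF=\sum_it_i/(1+t_i)$, and deleting a row increases $F$ by an amount in $[0,1/s]$. So $\mathbb Et_i\le\mathbb EF+1$, and Jensen's inequality gives

$$\frac1{2+\mathbb EF}\le\frac{n-k+s\,\mathbb EF}{n}\le2\eta+\eta^2\,\mathbb EF .$$

If $\mathbb EF\le1/(4\eta)$, this would imply $1\le9\eta/2+9/16<1$. Hence $\mathbb EF>1/(4\eta)$. The Efron–Stein inequality gives $\operatorname{Var}F\le n/s^2=1/(\eta^4n)$. For large $n$, therefore, $F\ge1/(8\eta)$ with probability at least $0.9$.

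*Step 3: conclusion.* Let $R$ consist of the first $k$ rows of $\Sigma^{1/2}X^+$. Then $\|R\|_F^2\le V$, and $I_k-RZ$ is the upper left $k\times k$ block of $M([n])\Sigma^{-1}$. The singular value decomposition of $Z$ shows that $F$ is the minimum of $\|R'\|_F^2+\|I_k-R'Z\|_F^2/s$ over all $k\times n$ matrices $R'$. Thus

$$F\le V+\frac{\operatorname{Tr}M([n])^2}{s\lambda_k^2}.$$

Suppose $\Sigma$ is not $\eta$-spread. Then $\tau/\eta<\tau_k\le\tau+2\eta n\lambda_k$, so $\lambda_k\ge\kappa/(4\eta^2)$. With probability at least $0.6$, the bounds (12), $F\ge1/(8\eta)$ and $V\le10A$ hold together. Therefore

$$\frac1{8\eta}\le10A+16A_2\eta^2 .$$

This is false once $\eta$ is small enough in terms of $A$ and $L$. ∎

**Proof of Corollary 5.8.** Part (i) combines Theorems 5.6 and 5.7.

By Lemma 5.3(iii), the spectral condition in (ii) is equivalent to $v\to0$. If $v\to0$, the covariances are eventually $\frac12$-spread by Lemma 5.3(i). If $\mathbb EV\to0$, they are eventually $\eta$-spread for some $\eta$, by part (i). In either case $\mathbb EV\asymp v$ by Theorem 5.6, which proves (ii).

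In (iii), convergence of the risk implies $\mathbb EV\to0$. Necessity then follows from (i), (ii) and the lower bound on the bias. For sufficiency, (4) handles the indices $n$ at which the design is of type (b). Along the remaining indices, Theorem 6.1 with noiseless labels, together with (7), shows that $\mathcal E(\hat\beta_0)\to0$ in probability. Since $\mathcal E(\hat\beta_0)\le\|\beta\|^2\|\Sigma\|$ is bounded, its expectation also tends to zero. The variance vanishes by (ii). ∎

## Appendix C. Proofs for Designs with Atoms

**Proof of Theorem 6.1.** Let $\Lambda=\max_i\Lambda_i$. Under either hypothesis, Proposition 3.3 and a union bound give a constant $\Lambda_0$ with $\mathbb P(\Lambda>\Lambda_0)\le Ce^{-cn}$. Put

$$\chi=(1+\tau/D_{\min})^{-1}\mathbf 1_{\Lambda\le\Lambda_0}.$$

By Markov's inequality, it suffices to show that $\mathbb E[\chi\,\mathcal E(\hat\beta)^{1/2}]\le C(B_2(f)+\sigma^2v)^{1/2}$.

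For the noise, Lemmas 4.1 and 4.2 give

$$\mathbb E\big[\chi^2\|\hat\beta-\hat\beta_0\|_\Sigma^2\big]\le\frac{\sigma^2}{\tau^2}\sum_i\mathbb E[Q_i\mathbf 1_{\Lambda_i\le\Lambda_0}]\le\Lambda_0^2\sigma^2v .$$

For the surrogate, fix $\gamma$, put $g=f-\gamma$, and use the notation of Step 2 in the proof of Theorem 5.6. The relations (8) and (9) hold whenever $D_{\min}>0$, and require only $g\in L_2$. With the convention $0/0=0$, let

$$H_0^2=\|g\|_{L_2}^2+\frac1n\sum_ig(x_i)^2,\qquad U=\frac1n\sum_i|g(x_i)|\frac{|\omega_i|}{\rho_i}.$$

Then $\mathbb EH_0\le\sqrt2\|g\|_{L_2}$. Since $\mathbb E_i(\omega_i/\rho_i)^2\le1$, we also have $\mathbb EU\le\|g\|_{L_2}$. By (9),

$$H^2\le H_0^2+\sqrt{2\Lambda}\,\frac{\tau}{D_{\min}}\,UH,\qquad\text{so}\qquad H\le H_0+\sqrt{2\Lambda}\,\frac{\tau}{D_{\min}}\,U .$$

Hence $\mathbb E[\chi\|h\|_\Sigma]\le C\|g\|_{L_2}$. Inserting this in (8) and optimizing over $\gamma$ completes the proof. ∎

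**Proof of Corollary 6.2.** In this proof $z_j$ denotes the $j$th coordinate of $z$ in the given basis. For unit $u$, symmetrization, Khintchine's inequality and Jensen's inequality give

$$\mathbb E|\langle z,u\rangle|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_ju_j^2z_j^2\Big)^{1/2}\ge\frac1{2\sqrt2}\Big(\sum_ju_j^2(\mathbb E|z_j|)^2\Big)^{1/2}\ge\frac1{3L}.$$

So Theorem 6.1 applies, and it remains to bound $D_{\min}$ from below. As $c_0\le1/2$, the covariance is $\eta$-spread and $r_n\ge\eta^2n$. The construction (5) uses no small-ball assumption. By a union bound over the sample, it suffices to prove that

$$\mathbb P(z^\top A_Wz\le c\tau)\le Ce^{-cr_n}\quad\text{whenever }\dim W\le n.$$

Let $s=z-z'$, with $z'$ an independent copy of $z$, and let $\bar s_j=|s_j|\mathbf 1_{|s_j|\le4L}$. We have $\mathbb E|s_j|\ge1/L$ and $\mathbb Es_j^2=2$, so $\mathbb E\bar s_j\ge1/(2L)$.

Put $\bar A=A_W^{1/2}\operatorname{diag}(\bar s)$, so that $\|\bar A\|^2\le16L^2\lambda_{n+1}$. The quantity $\|\bar A\|_F^2$ is a sum of independent variables in $[0,16L^2\lambda_{n+1}]$, and its mean is at least $\tau/(4L^2)$. By Chernoff's inequality, it is at least $\tau/(8L^2)$ except with probability $e^{-cr_n}$.

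Condition on all $|s_j|$, and on the signs of those coordinates with $|s_j|>4L$. Then $A_W^{1/2}s$ has the law of $\bar A\varepsilon+w$, where $w$ is fixed and $\varepsilon$ is a vector of independent uniform signs. Rudelson and Vershynin (2013, Corollary 2.4) show that, for every fixed $\bar A\neq0$ and $w$,

$$\mathbb P\big(\|\bar A\varepsilon+w\|<\tfrac12\|\bar A\|_F\big)\le2\exp\big(-c\|\bar A\|_F^2/\|\bar A\|^2\big),$$

with $c$ absolute. Consequently,

$$\mathbb P\Big(z^\top A_Wz<\frac{\tau}{128L^2}\Big)^2\le\mathbb P\Big(s^\top A_Ws<\frac{\tau}{32L^2}\Big)\le3e^{-cr_n},$$

where the first inequality follows from independence of $z$ and $z'$ and the triangle inequality. ∎
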